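# Tuning One and Two Regularization Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the size of a regularization term can be chosen from the data so that the generalization error decreases on an open set of distributions and increases for none. Errors are compared at order $1/n^2$, the order at which regularization acts, uniformly over all distributions on a compact sample space.

The answer depends on the number of terms. For a generic strongly convex loss, no rule for the size of one strongly convex term has this property. Two independent terms are enough, whatever the number $m\ge2$ of parameters. Their sizes can be chosen so that nothing is lost for any distribution and the error strictly decreases on an open dense set of distributions. The positive result also covers the sigmoid perceptron. It is a Stein phenomenon which needs no model for the data and already occurs with two parameters.

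## 1 Introduction

Murata [2001] studied the size of a regularization term that minimizes the expected generalization error. The best size is of order one relative to the summed training loss, and it reduces the error by order $1/n^2$. It depends on the unknown distribution, so he proposed to estimate it with an information criterion. However, estimating the size also changes the error at order $1/n^2$. Whether tuning improves on using no regularization at all is therefore a separate question.

The same question arises in stochastic optimization. Lam [2021] showed that smooth regularization cannot improve the first order distribution of the excess loss; see Lam and Wang [2026] for further work on first order gains. Gotoh, Kim and Lim [2021] obtained a gain of order $1/n^2$ with a coefficient that depends on the true distribution, and pointed out that it may be difficult to estimate. Albert et al. [2025] obtained data-driven gains for a class of parametric problems.

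In parametric statistics, uniform improvement is the subject of admissibility theory. For a normal mean it is possible exactly when there are at least three parameters (Stein [1956]). The estimator of James and Stein [1961] achieves it by tuning a single shrinkage coefficient. Brown [1971] related improvement to transience of a diffusion, and second order theories were developed by Levit [1980] and by Ghosh and Sinha [1981].

We show that without a model for the data, the deciding number for a generic loss is the number of tuned coefficients. One is not enough (Theorem 1), and two are enough (Theorem 2). Each regularization term defines a vector field on the space of distributions. One field moves along curves, whereas two fields generate infinitely many directions through their Lie brackets.

## 2 Generalization Error with Data-Dependent Sizes

Let $\mathcal Z$ be an infinite compact metric space and $\Theta\subset\mathbb R^m$, $m\ge2$, a closed ball centered at the origin. A loss is a function $d(z,\theta)$ whose $\theta$-derivatives of all orders are continuous on $\mathcal Z\times\Theta$. Losses form a Fréchet space $\mathcal D$. A property is *generic* if it holds on a countable intersection of open dense sets.

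Let $\mathcal P$ be the compact space of all distributions on $\mathcal Z$ with the weak topology, and write $Pf=\int f\,dP$. Let $\mathcal R$ be the open set of those $P$ for which $Pd(\cdot,\theta)$ has a unique minimizer $\theta(P)$, interior to $\Theta$, at which

$$q=P[\nabla^2d],\qquad g=P[\nabla d\,\nabla d^T]$$

are positive definite. Functions of $\theta$ are evaluated at $\theta(P)$ unless stated otherwise.

Given i.i.d. examples with empirical distribution $P_n$, let $\hat\theta$ minimize the training error, and let

$$\bar\theta\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\sum_{p=1}^nd(z_p,\theta)+\sum_a\alpha_ar_a(\theta)\Big\}.\tag{1}$$

The smooth terms $r_a$ are fixed. The sizes $\alpha_a$ are statistics of either sign, and $\bar\theta=\hat\theta$ when they all vanish. Put

$$e_n(P)=n^2\,E\big[Pd(\cdot,\bar\theta)-Pd(\cdot,\hat\theta)\big].$$

**Definition.** A sequence of rules for the sizes *attains the gain* $W$, a continuous nonnegative function on $\mathcal P$, if

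$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \{e_n(P)+W(P)\}\le0.\tag{2}$$

Uniformity in $P$ excludes superefficiency of the Hodges type. It also prevents a rule from moving its losses outside a restricted class of distributions.

We need some calculus on $\mathcal P$. A function $a(P)$ is *smooth* if, for every $k$, it is locally a $C^k$ function of $PT$ for some continuous map $T$ from $\mathcal Z$ to a Hilbert space. The function $\theta(P)$ is smooth on $\mathcal R$, as we see by taking $T(z)=d(z,\cdot)$ in a Sobolev space. The influence function $a'(z)$ is the derivative of $a$ in the direction $\delta_z-P$. For example, $\theta'=-q^{-1}\nabla d$.

A *field* of order at most $J$ is a function

$$F(z,P)=\sum_{1\le|\beta|\le J}c_\beta(P)\,\partial^\beta d(z,\theta(P)),\qquad PF=0,$$

with smooth coefficients. It represents the motion $P\mapsto(1+\epsilon F)P$. Define

$$D_Fa=P[Fa'],\qquad [F,G]=D_FG-D_GF,\qquad \operatorname{div}F=\int F'(z;z)\,dP(z),$$

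where $F'(z;\cdot)$ is the influence function of $F(z,\cdot)$.

For distributions with a given finite support $S$, use the coordinates $\ell_z=\log P\{z\}$ in $\mathbb R^S/\mathbb R\mathbf 1$, and let $\pi$ be Lebesgue measure. There the three operations are the usual derivative, Lie bracket and divergence. Finitely supported distributions are dense, so the usual identities hold in general. In particular $\operatorname{div}(aF)=D_Fa+a\operatorname{div}F$, and

$$\operatorname{div}(a[F,G])=\operatorname{div}\big(\operatorname{div}(aG)\,F-\operatorname{div}(aF)\,G\big).\tag{3}$$

With each regularization term we associate

$$w_a=-q^{-1}\nabla r_a,\qquad X_a=-w_a\cdot\nabla d.$$

**Lemma 1** *Let the sizes be $\alpha_a(P_n)$, where the $\alpha_a$ are smooth with compact support in $\mathcal R$. Put $v=\sum_a\alpha_aw_a$. Then, uniformly on $\mathcal P$,*

$$e_n(P)\to\Delta_\alpha(P)=\tfrac12v^Tqv+\operatorname{div}\Big(\sum_a\alpha_aX_a\Big).\tag{4}$$

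The proof is given in Appendix A. For one term, (4) reads

$$\Delta_\alpha=\tfrac12\alpha^2\,\nabla r^Tq^{-1}\nabla r-\alpha\big\{2b\cdot\nabla r+\operatorname{tr}(q^{-1}gq^{-1}\nabla^2r)\big\}+D_X\alpha,\tag{5}$$

where $b/n$ is the leading bias of $\hat\theta$. The last term is the effect of estimating the size. For constant $\alpha$, this corrects Lemma 3 of Murata [2001], which has $b$ in place of $2b$.

## 3 Tuning One Regularization Term

Let $\mathcal C\subset\mathcal D$ be the open set of losses with $\nabla^2d\succ0$ on $\mathcal Z\times\Theta$ and $\theta\cdot\nabla d>0$ on $\mathcal Z\times\partial\Theta$. For these losses $\theta(P)$, $w$ and $X$ are defined on all of $\mathcal P$. In this section $r$ satisfies $\nabla^2r\succ0$ and has its minimum at an interior point $\theta_r$. Weight decay is an example.

**Theorem 1** *For generic $d\in\mathcal C$, the only gain that can be attained by choosing the size of $r$ from the data is $W\equiv0$.*

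No regularity is required of the rule, so the theorem covers cross-validation and all information criteria. If a rule has $e_n\le-c<0$ on a nonempty open set for all large $n$, then $\limsup_n\sup_Pe_n(P)>0$.

The proof uses an inequality of van Trees type (see Gill and Levit [1995]).

**Lemma 2** *Let $d\in\mathcal C$, and suppose that some rule for the size of $r$ attains $W$. Let $h$ be smooth with compact support in the open simplex over a finite set $S$, with $w\ne0$ on that support. Then*

$$\int Wh^2\,d\pi\le C\int\frac{(D_Xh)^2}{|w|^2}\,d\pi,\tag{6}$$

*where $C$ depends only on $d$.*

The right side of (6) can be made arbitrarily small by spreading $h$ along the flow of $X$. The proofs are given in Appendices B and C.

## 4 Tuning Two Regularization Terms

The positive result needs a nonlinearity condition, but no convexity. By a *form* we mean a finite sum $\sum_{\beta\ne0}c_\beta\partial^\beta d$ with real coefficients, not all zero.

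**Condition N.** There are linear subspaces $\mathcal A_1\subset\mathcal A_2\subset\cdots$ of $\mathcal D$, with union $\mathcal A$, each closed under $\theta$-differentiation. They satisfy $1,\partial^\beta d\in\mathcal A_1$ and $\partial^\beta d\cdot\mathcal A_l\subset\mathcal A_{l+1}$ for $\beta\neq0$, and the following.

- **(N1)** If $u$ is a form and $f\in\mathcal A_l\setminus\mathcal A_{l-1}$ with $l\ge2$, then $uf\notin\mathcal A_l$.
- **(N2)** The products $\partial_id\,\partial_jd$, $i\le j$, are linearly independent modulo the span of $\mathcal A_1$ and the products $\partial_i\partial_jd\,\partial_kd$.
- **(N3)** Let $\mathcal B$ be spanned by $\mathcal A_1$ and the products of two derivatives of order one or two. The product of a purely third order form and a first order form never lies in $\mathcal B$.
- **(N4)** For a dense set of parameters $\theta$, called *good*, the map $f\mapsto f(\cdot,\theta)$ is injective on $\mathcal A$, and the forms evaluated at $\theta$ are dense in $C(\mathcal Z)$.

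A *moment* is a function $P\mapsto Pf(\cdot,\theta(P))$ with $f\in\mathcal A$.

**Theorem 2** *Let $d$ satisfy Condition N. Let $r_1,r_2$ be polynomials whose gradients are linearly independent at some point. Then their sizes can be chosen from the data so as to attain a gain $W$ which is positive on an open dense subset of $\mathcal R$.*

*More precisely, there is a nonzero polynomial $\Pi$ in $\theta(P)$ and finitely many moments such that $W(P)>0$ whenever $P\in\mathcal R$ has full support, $\theta(P)$ is good and $\Pi(P)\ne0$.*

The proof has two parts. The first shows that $X_1$ and $X_2$ generate all fields. This is an infinite-dimensional version of the bracket condition of Hörmander [1967].

**Lemma 3** *Under the assumptions of Theorem 2, there are a nonzero polynomial $\Pi$ and an integer $L_0$ with the following property. On $U=\{P\in\mathcal R:\Pi(P)\ne0\}$, for every $J$, each field of order at most $J$ is a combination, with smooth coefficients, of brackets of $X_1,X_2$ of length at most $L_0J$.*

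The second part builds a field of negative divergence on a cone of distributions. The idea of using a flow to infinity comes from Brown [1971] and Lyons [1983]. Identity (3) then converts this field into a pair of sizes. The conversion loses a power of the distance along the cone, with an exponent proportional to $J$. The cone can have dimension of order $J^2$, which pays for this loss.

**Lemma 4** *Let $P_0\in U$ have full support, with $\theta(P_0)$ good. There is a continuous $W_0\ge0$ with $W_0(P_0)>0$ such that, for every $\epsilon>0$, some smooth $(\alpha_1,\alpha_2)$ with compact support in $\mathcal R$ satisfies $\Delta_\alpha\le-W_0+\epsilon$ on all of $\mathcal P$.*

The next lemma supplies losses to which Theorem 2 applies.

**Lemma 5** *Condition N is generic in $\mathcal D$. It also holds for*

$$d(z,\theta)=(1+e^{z\cdot\theta})^{-2}$$

*on any compact $\mathcal Z\subset\mathbb R^m\setminus\{0\}$ with nonempty interior, and in this case every $\theta\neq0$ is good.*

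This loss is the squared error of a sigmoid perceptron with input $x$ and label $y=\pm1$, written in terms of $z=yx$.

**Corollary 3** *Split the parameters into two nonempty groups. For generic $d\in\mathcal C$, a common weight decay coefficient attains no nonzero gain. Separate coefficients for the two groups attain a gain which is positive on an open dense subset of $\mathcal P$.*

The proofs are given in Appendices D–F.

## 5 Conclusion

We determined, for generic losses, how many regularization coefficients must be tuned to improve on minimum training error estimation without assumptions on the distribution. A gain from one coefficient is paid for at the same order elsewhere. With two coefficients this payment can be avoided.

Theorem 2 is an existence result. Its gain is not explicit and may be small, its sizes may be negative, and the comparison holds up to a uniform $o(n^{-2})$. We do not know whether nonnegative sizes suffice, or whether a simple criterion can produce such a rule.

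## A Proof of Lemma 1

Put $F=\sum_a\alpha_aX_a$ and $L_P=Pd$. Extend $F$ and $v$ by zero. If $\alpha(P_n)\neq0$, then $P_n$ lies in a fixed compact subset of $\mathcal R$, so $\bar\theta=\hat\theta+v(P_n)/n+O(n^{-2})$. Also $\nabla L_P(\hat\theta)=(P-P_n)\nabla d(\cdot,\hat\theta)$ on this event. Taylor expansion and the uniform law of large numbers give, uniformly in $P$,

$$e_n(P)=n\,E\big[(P_n-P)F(\cdot,P_n)\big]+\tfrac12v^Tqv+o(1).$$

Include $d(z,\cdot)$ in the Hilbert space feature $T(z)$. Then locally $F(z,P)=\langle T(z),\tilde F(PT)\rangle$, where $\tilde F$ has two bounded derivatives. Finitely many neighborhoods cover $\mathcal P$, and $P_n$ leaves a slightly larger neighborhood with exponentially small probability. With $\delta=(P_n-P)T$,

$$(P_n-P)F(\cdot,P_n)=\langle\delta,\tilde F\rangle+\langle\delta,D\tilde F\,\delta\rangle+O(|\delta|^3).$$

The three expectations are $0$, $n^{-1}\operatorname{div}F$ and $O(n^{-3/2})$. This proves (4).

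For (5), put $s_{ijk}=P[\partial_i\partial_jd\,\partial_kd]$ and $t=P[\nabla^3d]$. Substitute $\theta'=-q^{-1}\nabla d$ and $q'=\nabla^2d-q+t\theta'$ into the definition of $\operatorname{div}X$. The result is minus the expression in braces, where, as in Lemma 1 of Murata [2001],

$$b^i=q^{ij}\big(s_{jkl}q^{kl}-\tfrac12t_{jkl}(q^{-1}gq^{-1})^{kl}\big).\qquad∎$$

## B Proof of Lemma 2

Let $\nabla^2d\succeq cI$ with $c>0$, and put $\zeta=n(\bar\theta-\hat\theta)$. Then

$$e_n(P)\ge E\big[n\nabla L_P(\hat\theta)\cdot\zeta+\tfrac c2|\zeta|^2\big].$$

If $n_z$ counts the examples equal to $z$, then

$$n\nabla L_P(\hat\theta)=-\sum_z(n_z-nP\{z\})\nabla d(z,\hat\theta).$$

The factor $n_z-nP\{z\}$ is the derivative of the log likelihood in $\ell_z$. Integrate (2) against $h^2d\pi$ and integrate by parts:

$$\int Wh^2d\pi+\int E\big[2h\,G_n\cdot\zeta+\tfrac c2h^2|\zeta|^2\big]d\pi\le o(1),\qquad G_n=\sum_z\frac{\partial h}{\partial\ell_z}\nabla d(z,\hat\theta).$$

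Since $G_n$ is bounded, $\int h^2E|\zeta|^2d\pi$ is bounded. Hence $\hat\theta$ and $\bar\theta$ both converge to $\theta(P)$ in measure on $\{h\ne0\}$.

When $\bar\theta$ is interior, $\zeta=-\alpha\tilde q^{-1}\nabla r(\bar\theta)$, where $\tilde q$ is the empirical Hessian averaged between $\hat\theta$ and $\bar\theta$. Thus $\zeta$ is a scalar multiple of a vector converging in measure to $w$. The integrand is at least $-(2/c)(G_n\cdot\zeta)^2/|\zeta|^2$, and it vanishes when $h\zeta=0$. Finally $G_n\cdot w\to-D_Xh$. Bounded convergence gives (6) with $C=2/c$. ∎

## C Proof of Theorem 1

Let $S$ run through the initial segments, with more than $m$ points, of a dense sequence in $\mathcal Z$. By continuity it suffices to prove $W=0$ on each corresponding open simplex.

Put $R(P)=r(\theta(P))$. Since $X=-R'$, the field $X$ is the negative Fisher gradient of $R$. Its flow extends smoothly to the closed simplex, and

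$$D_XR=-w^Tgw,\qquad D_X\theta=q^{-1}gw.$$

**Generic properties.** For generic $d$, the following hold on each closed simplex.

(a) The matrix $g$ is positive definite wherever $\theta(P)=\theta_r$.

(b) Every equilibrium with $w\ne0$ is hyperbolic.

Property (a) holds if any $m$ of the vectors $\nabla d(z,\theta_r)$, $z\in S$, are independent. This is an open dense condition.

For (b), add $\epsilon_z\cdot\theta$ to the loss, extending $z\mapsto\epsilon_z$ continuously from $S$. On the open face with support $S'$, equilibria are the zeros of $(w\cdot\nabla d(z))_{z\in S'}$ modulo constants. A variation with $\sum_zP\{z\}\epsilon_z=0$ leaves $\theta$ and $w$ fixed and changes this vector by $(w\cdot\epsilon_z)$. Such variations are surjective when $w\ne0$.

By Sard's theorem, for almost every $(\epsilon_z)_{z\in S'}$ these equilibria are nondegenerate within the face, and hence countable. Their eigenvalues are real, since the field is a gradient. The remaining eigenvalues are $-w\cdot\nabla d(z)$ for $z\in S\setminus S'$, and they are nonzero for almost every choice of the other $\epsilon_z$. So (b) holds on a dense set of losses. Its restriction to $\{|w|\ge1/k\}$ is an open condition by compactness, which makes (b) generic.

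**Trajectories.** Suppose that $W>0$ on an open subset of the simplex. Limit sets of trajectories are connected and consist of equilibria on one level of $R$. A trajectory starting where $w\neq0$ therefore tends to a hyperbolic equilibrium as $t\to-\infty$. As $t\to\infty$, either it does the same or $\theta(P_t)\to\theta_r$.

The set $\{w=0\}$ is null by (a). So are the stable manifolds of non-sinks and the unstable manifolds of non-sources. We can thus choose a nonstationary $P_0$ with $W(P_0)>0$ which comes from a source, and which either tends to a sink or has $\theta(P_t)\to\theta_r$.

Take a small disc through $P_0$ in a level set of $R$, with coordinate $y$. Its trajectories form a tube with coordinates $(y,t)$, in which

$$d\pi=J(y,t)\,dy\,dt,\qquad\partial_t\log J=\operatorname{div}X.$$

The function $\operatorname{div}X$ is smooth on the closed simplex. At an equilibrium it equals the trace of the linearization within its face. It is therefore nonnegative at a source and nonpositive at a sink. Convergence to either is exponential, uniformly on the disc. Hence $J/|w|^2$ is bounded for $t\le0$, and also for $t\ge0$ in the case of a sink.

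**Test functions.** Let $\chi(y)$ be a bump on the disc, positive at $P_0$, and let $\tau$ be a compactly supported cutoff equal to one near zero. In the case of a sink take $h=\chi(y)\tau(t/T)$. The right side of (6) is $O(1/T)$, while the left side stays bounded away from zero. This is a contradiction.

In the other case, (a) gives $g\succeq cI$ on a forward invariant set $\{R<r(\theta_r)+\delta\}$. There $|w|^2\asymp R-r(\theta_r)$ decays exponentially. Since $\dot\ell=O(|w|)$, the forward tube of a small disc has compact closure in the open simplex, and $\theta\to\theta_r$ uniformly on it.

Take $h=\chi(y)\,\tau(\min(t,0)/T)\,\psi(\theta(P))$, where $\psi$ vanishes near $\theta_r$ and equals one outside a small ball. By (a), $P\mapsto\theta(P)$ is a submersion over that ball. The right side of (6) is therefore at most

$$C/T+C\int|\nabla\psi|^2d\theta.$$

For $m\ge2$, logarithmic cutoffs make the last integral arbitrarily small. This is again a contradiction. ∎

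## D Proof of Lemma 3

We may assume that $\mathcal R$ is nonempty. By (N1) and (N2), the functions $1$ and $\partial^\beta d$ are linearly independent. Choose a basis of $\mathcal A$ adapted to the $\mathcal A_l$ and containing $1,\partial_1d,\dots,\partial_md$. We call the moments of the other basis elements *free*.

**Step 1: rational functions of moments.** Let $\Pi$ be any nonzero polynomial in $\theta$ and the free moments. We claim that

$$\{P:\ P\text{ has full support},\ \theta(P)\text{ is good},\ \Pi(P)\ne0\}\ \text{ is dense in }\mathcal R.\tag{7}$$

First perturb $P$ to have full support. Multiplying it by $1+u\cdot\nabla d$ moves $\theta(P)$ by $-q^{-1}gu+o(|u|)$. We can therefore reach a good $\theta$ at which $\Pi(\theta,\cdot)\not\equiv0$. Now multiply by $1+f$, with $f$ small and continuous, $Pf=0$ and $P[f\nabla d]=0$. This keeps $\theta(P)$ fixed. By (N4) it moves any finite set of free moments in any desired direction, which proves (7).

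We may thus work over the field $\mathbb K$ of rational functions of $\theta$ and the free moments. Let $\mathbb K_l$ be the subfield generated by $\theta$ and the moments from $\mathcal A_l$. A field $F$ has *level* $l$ if its coefficients lie in $\mathbb K_l$. Both $X_1$ and $X_2$ have level 1. For $f\in\mathcal A$,

$$D_F\theta=-q^{-1}P[F\nabla d],\qquad D_F(Pf)=P[Ff]+P[\nabla f]\cdot D_F\theta.\tag{8}$$

Let $\mathcal M$ be the $\mathbb K$-span of $X_1,X_2$ and their iterated brackets. It is closed under brackets.

**Step 2: lowering the level.** Enumerate the $\partial^\beta d$ by increasing order. Every $\mathbb K$-space $\mathcal N$ of fields has a reduced echelon basis. Each basis element has coefficient 1 at its last index, called its pivot, and 0 at all other pivots. We prove the following statement.

*If this basis has level $l\ge2$, and $[V,\mathcal N]\subset\mathcal N$ for some nonzero $V$ of level $l-1$, then the basis has level $l-1$.*

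Let $F=\sum c_\beta\partial^\beta d$ be a basis element. Put $h_\beta=\sum_f\frac{\partial c_\beta}{\partial(Pf)}f$, summing over the basis elements $f\in\mathcal A_l\setminus\mathcal A_{l-1}$. By (8),

$$[V,F]=\sum_\beta P[Vh_\beta]\,\partial^\beta d+(\text{terms with coefficients in }\mathbb K_l).$$

At a pivot, $c_\beta$ is constant and $h_\beta=0$. So the pivot coefficients of $[V,F]$ lie in $\mathbb K_l$. Since $[V,F]\in\mathcal N$, all its coefficients do. Thus $Vh_\beta\in\mathbb K_l\otimes\mathcal A_l$ for every $\beta$. If some $h_\beta$ were nonzero, substituting generic real values for the indeterminates would contradict (N1). Hence every $c_\beta$ lies in $\mathbb K_{l-1}$.

**Step 3: $\mathcal M$ has a basis of level 1.** Put $u_a=q^{-1}gw_a$, and write $\xi^\beta$ for $\partial^\beta d$ in highest order terms. For $j\ge1$, the part of order $j+1$ of $\operatorname{ad}_{X_1}^jX_2$ is

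$$(u_1\cdot\xi)^{j-1}\{(u_2\cdot\xi)(w_1\cdot\xi)-(u_1\cdot\xi)(w_2\cdot\xi)\}.$$

It is nonzero, because $w_1,w_2$ are independent and $g$ is a symmetric matrix of indeterminates over $\mathbb K_1$. So $\mathcal M$ has infinite dimension.

The subspace $\mathcal V=\{F\in\mathcal M:D_F\theta=0\}$ has codimension at most $m$, and therefore contains some $V\ne0$. Brackets within $\mathcal V$ stay in $\mathcal V$ and do not increase the order. For each $J$ at least the order of $V$, the elements of $\mathcal V$ of order at most $J$ thus form a finite-dimensional space invariant under $\operatorname{ad}_V$. By repeated use of Step 2, its echelon basis has the level of $V$.

This bound does not depend on $J$. Hence $\mathcal M$ has a spanning set of bounded level, and so its echelon basis has bounded level. Apply Step 2 repeatedly to $\mathcal M$, now with $X_1$ in place of $V$. The basis has level 1.

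Consequently, if an element of $\mathcal M$ is affine in indeterminates over a subfield containing $\mathbb K_1$, then the coefficient of each indeterminate lies in $\mathcal M$.

**Step 4: fields of order at most two.** The bracket $[X_1,X_2]$ is linear over $\mathbb K_1$ in $g$ and $s$, with $s$ and $t$ as in Appendix A. By (N2), we remain in $\mathcal M$ if we replace $s$ by zero and $g$ by any symmetric matrix over $\mathbb K_1$. Use $xx^T$, where $x$ is rational in $(\theta,q)$ with $x\cdot w_1=1$ and $x\cdot w_2=0$. With $u=q^{-1}x$ this gives

$$Y=-w_2^T\nabla^2d\,u+\nabla d^Tq^{-1}\big(t[\cdot,u,w_2]+\nabla^2r_2\,u\big)\in\mathcal M.$$

By (8), $[X_1,Y]$ is the sum of terms depending only on $\theta$ and the moments from $\mathcal B$, and of

$$-\nabla d^Tq^{-1}\,P\big[(w_1\cdot\nabla d)\,\nabla^3d[\cdot,u,w_2]\big].$$

By (N3), the $m$ components of the last expectation are indeterminates over the subfield generated by $\theta$ and those moments. Hence every $\partial_id$ lies in $\mathcal M$.

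Next, $[\partial_id,\partial_jd]=(\nabla^2d\,q^{-1}g)_{ij}-(\nabla^2d\,q^{-1}g)_{ji}$, and $g$ may again be replaced by any symmetric $G$. A symmetric matrix $H$ for which $Hq^{-1}G$ is symmetric for every such $G$ is a multiple of $q$. By duality, $\mathcal M$ contains every $\operatorname{tr}(C\nabla^2d)$ with $\operatorname{tr}(Cq)=0$. It therefore contains all fields of order at most two.

Express the finitely many fields $\partial_id$ and $\partial_i\partial_jd-q_{ij}\operatorname{tr}(q^{-1}\nabla^2d)/m$ by brackets. Let $\Pi$ be a common denominator and $L_0$ the greatest length used.

**Step 5: higher orders.** Let $F$ have order $J\ge2$. The highest part of $[\partial_id,F]$ is that of $F$ multiplied by $-(q^{-1}ge_i)\cdot\xi$, and these factors span all linear functions of $\xi$.

For $J=2$, the available highest parts are the $q$-traceless quadratics. Their products with linear functions span all cubics, since $m\ge2$. For $J\ge3$, every highest part is available, since a second order term can restore $PF=0$.

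So a field of order $J+1$ is a combination of such brackets and a field of order $J$. The coefficients can be chosen smoothly, by taking a smooth right inverse of a surjective matrix. Induction on $J$ completes the proof. ∎

## E Proof of Lemma 4

Write $\theta_0=\theta(P_0)$, and fix a closed Wasserstein ball $U_0\subset U$ around $P_0$. We choose $\varepsilon$ small, then a partition, and then $\eta$ small. In Steps 1–3, constants do not depend on $\eta$, and those in $O(\varepsilon)$ do not depend on the partition.

**Step 1: clusters.** Choose disjoint Borel sets $B_1,\dots,B_K$ with $p_i=P_0(B_i)>0$ and $\sum p_i=1$. Require that $B_i$ has diameter less than $\varepsilon$, and that $\nabla d(\cdot,\theta_0)$ is within $\varepsilon$ of its conditional mean $a_i$ on $B_i$. Then $\sum p_ia_i=0$ and $\sum p_ia_ia_i^T=g(P_0)+O(\varepsilon)$. The vectors $(p_i(\xi_0+a_i\cdot\xi))_i$ therefore form an $(m+1)$-dimensional subspace $H\subset\mathbb R^K$. Let $\Lambda$ be a $(K-m-1)\times K$ matrix with kernel $H$.

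Choose compact sets $A_i\subset B_i$ of total $P_0$-mass greater than $1-\eta$. Choose open sets $\Omega_i\supset A_i$ with disjoint closures, satisfying the same two bounds with $2\varepsilon$. Put $\Omega_0=\mathcal Z\setminus\bigcup_{i\ge1}\Omega_i$. Take continuous functions

- $\chi_i:\mathcal Z\to[0,1]$, equal to $\delta_{ij}$ on $\Omega_j$ for $j\geq1$;
- $\varphi:\mathcal Z\to[-1,0]$, equal to $-1$ on $\Omega_0$ and to $0$ on open sets $A_i'$ with $A_i\subset A_i'\subset\Omega_i$.

Put $\psi=(\nabla d,1,\Lambda\chi)\in\mathbb R^K$.

By (N4) there are independent forms $c_1,\dots,c_K,f_1,\dots,f_N$ and $\delta\in(0,\eta)$ such that, for $|\theta-\theta_0|\le\delta$,

$$|c_i-\chi_i|<\eta,\qquad|f_1-\varphi|<\eta,\qquad\sum_{j\ge2}|f_j|<\eta.\tag{9}$$

We can arrange that their orders are at most $J$ and that

$$N=2L+3,\qquad L=L_0J.\tag{10}$$

To do so, choose $c$ and $f_1$ first. There are at least $J^2/2$ derivatives of order at most $J$, and this exceeds $K+2L_0J+3$ for large $J$. Take small multiples of suitable derivatives as $f_2,\dots,f_N$.

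Call $P\in U_0$ *clustered* if $|\theta(P)-\theta_0|\le\delta$, $P(\Omega_0)\le\sqrt\eta$ and $|P\Lambda\chi|\le\sqrt\eta$. The vector $(P(\Omega_i))_{i\ge1}$ is then within $O(\sqrt\eta)$ of $H$. The equations $P1=1$ and $P\nabla d=0$ give

$$P(\Omega_i)=p_i(1+O(\varepsilon)).$$

Thus the clustered distributions lie in a compact subset of the interior of $U_0$.

For these distributions, $M=P[\psi c^T]$ has a bounded inverse. Indeed, up to an error $O(\sqrt\eta\,|u|)$, we have $Mu=\sum x_i\bar\psi_i$, where $x_i=u_iP(\Omega_i)$ and $\bar\psi_i$ is the conditional mean of $\psi$ on $\Omega_i$. Suppose this sum vanishes. Its last $K-m$ components give $x_i=p_ia_i\cdot\xi$. Its first $m$ components then give $(g(P_0)+O(\varepsilon))\xi=0$, so $u=0$. The bound is uniform because the $P(\Omega_i)$ and $\bar\psi_i$ range over a compact set independent of $\eta$.

**Step 2: fields with an invariant density.** Where $M$ is invertible, define

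$$E_j=f_j-c^TM^{-1}P[\psi f_j],\qquad\rho=|\det M|/\det q.$$

Since $P[\psi E_j]=0$, these are fields, and they preserve $\theta(P)$ and $P\psi$. We claim that

$$\operatorname{div}(\rho E_j)=0.\tag{11}$$

Write $E=f-c\cdot\gamma$, and let $\partial_\theta$ act with $\gamma$ fixed. Differentiating $P[\psi E]=0$ gives $M\gamma'=\psi E+P[\partial_\theta(\psi E)]\theta'$. Also $P[\nabla d\,c^T]M^{-1}=(I,0)$. Hence

$$\begin{aligned}
\operatorname{div}E&=P[\partial_\theta E\,\theta']-P[c\cdot\gamma']\\
&=-\operatorname{tr}\big(q^{-1}P[\nabla d\,\partial_\theta E]\big)-\operatorname{tr}\big(M^{-1}P[E\psi c^T]\big)+\operatorname{tr}\big(q^{-1}P[\partial_\theta(E\nabla d)]\big)\\
&=-D_E\log|\det M|+D_E\log\det q,
\end{aligned}$$

which proves (11).

**Step 3: a cone of distributions.** Let $\mathcal O$ be a small open neighborhood of $P_0$ whose elements $Q$ are clustered and satisfy $Q(\Omega_0)\le2\eta$ and $Q(A_i')\ge p_i/2$. For $\lambda=(\lambda_1,\lambda')\in\mathbb R^N$, put

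$$t=1+\lambda_1,\qquad\Gamma=\{\lambda:|\lambda'|<2t\}.$$

For $Q\in\mathcal O$ and $\lambda\in\Gamma$, follow $\sum\lambda_jE_j$ from $Q$ for unit time. This is a finite-dimensional differential equation for $u$ in

$$Q_\lambda=e^{\lambda\cdot f+u\cdot c}Q,\qquad Q_\lambda\psi=Q\psi,\tag{12}$$

with all functions evaluated at $\theta(Q)$.

The solution stays clustered. By (9), $\lambda\cdot f=t\varphi+O(1+\eta t)$, and $u\cdot c=u_i+O(\eta|u|)$ on $\Omega_i$. As long as the solution is clustered, the inequalities $Q_\lambda(A_i')\le1$ and $Q_\lambda(\Omega_i)\ge p_i/2$ give $|u_i|\le C(1+\eta t+\eta|u|)$. Therefore

$$|u|\le C(1+\eta t),\qquad Q_\lambda(\Omega_0)\le2\eta\,e^{-t+C(1+\eta t)}<\tfrac12\sqrt\eta.$$

The other two conditions for being clustered are conserved. By continuation along segments from $0$, $Q_\lambda$ exists and is clustered throughout $\Gamma$. Differentiating (12) shows that $\partial Q_\lambda/\partial\lambda_j=E_jQ_\lambda$.

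**Step 4: coordinates.** Put $h=(c,f)$ and $y=(u,\lambda)$. Since $P_0$ has full support, we can choose $N$ continuous functions $\tilde\psi(z)$ such that $P_0[(\psi,\tilde\psi)h^T]$ is invertible. Shrink $\mathcal O$ so that this persists on its closure, and put $\Sigma=\{Q\in\mathcal O:Q\tilde\psi=P_0\tilde\psi\}$.

If $Q$ and $e^{y\cdot h}Q$ both tend to $P_0$, then $y\to0$. Indeed, if $|y|\to\infty$, a subsequence of $y\cdot h/|y|$ has a nonzero continuous limit. The mass of some nonempty open set then tends to $0$ or $\infty$, which is impossible. A finite limit of $y$ satisfies $e^{y\cdot h}=1$ and is zero.

For small $\mathcal O$, local invertibility now shows that $(Q,\lambda)\mapsto Q_\lambda$ is injective on $\Sigma\times\Gamma$. Its image $\mathcal G$ is open, and $y$ is smooth on it. To see this, solve

$$P[e^{-y\cdot h}(\psi,\tilde\psi)]=(P\psi,P_0\tilde\psi)\tag{13}$$

near a point of $\mathcal G$ by the implicit function theorem. Then $Q=e^{-y\cdot h}P$ lies in $\Sigma$, and $P=Q_\lambda$ because invertibility of $M$ makes $u$ in (12) locally unique. In the coordinates $(Q,\lambda)$ we have $D_{E_j}=\partial/\partial\lambda_j$.

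We also need derivatives along $X=X_1$ or $X_2$. Along $X$, the logarithm of $Q=e^{-y\cdot h}P$ changes at the rate

$$X-\partial_\theta(y\cdot h)\,D_X\theta-(D_Xy)\cdot h.$$

Differentiating (13) shows that $D_Xy$ is affine in $y$. Its coefficients are smooth functions of $\theta$ and of finitely many $P$- and $Q$-expectations, all ranging over compact sets. Hence $D_X$ raises by at most one the degree of a polynomial in $y$ with such coefficients. Since $|y|=O(t)$ for $t\ge1/2$, we obtain there

$$\text{any }k\text{ derivatives along }X_1,X_2\text{ of }\lambda\text{ or of a }Q\text{-expectation are }O(t^k),\quad k\ge1.\tag{14}$$

**Step 5: the sizes.** Put $\zeta=\omega(Q)\,\kappa(\lambda'/t)\,\sigma(t)$, with smooth factors taking values in $[0,1]$, chosen as follows.

- $\omega$ depends on finitely many expectations, is supported in $\mathcal O$, and has $\omega(P_0)=1$.
- $\kappa$ is supported in the unit ball, and $\kappa(0)=1$.
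- $\sigma$ is nondecreasing, vanishes for $t\le1/2$, and equals one for $t\ge1$.

Define

$$V=\sum_jV^jE_j,\qquad(V^1,\dots,V^N)=-\rho\,\zeta^{2L}\,t^{-2L-1}\,(1,\lambda'/t).$$

For functions $A(\lambda'/t)$ and $S(t)$, the Euclidean divergence of $AS\cdot(1,\lambda'/t)$ is $A\{S'+(N-1)S/t\}$. By (10) and (11),

$$\operatorname{div}V\le-\rho\,\zeta^{2L}t^{-2L-2}.\tag{15}$$

By Lemma 3, $V$ is a combination of brackets of length at most $L$. Repeated use of (3) gives $\alpha_1,\alpha_2$ with

$$\operatorname{div}(\alpha_1X_1+\alpha_2X_2)=\operatorname{div}V.$$

Each $\alpha_a$ is a linear combination of the $V^j$ and their derivatives along $X_1,X_2$ of order at most $L$. The coefficients are bounded, because $\mathcal G$ lies in a compact subset of $U$ on which $M$ is invertible. By (14),

$$|\alpha|\le C\zeta^Lt^{-L-1}.\tag{16}$$

Thus the quadratic term in (4) is at most a constant multiple of $\rho\zeta^{2L}t^{-2L-2}$. For a small fixed $\gamma>0$, (15) gives

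$$\Delta_{\gamma\alpha}\le-\tfrac\gamma2\rho\,\zeta^{2L}t^{-2L-2}\quad\text{on }\mathcal G.$$

Finally, let $0\le\tau\le1$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Replace $V$ by $\tau(t/T)V$. Its support is a compact subset of the open set $\mathcal G$, so the resulting sizes extend smoothly by zero to $\mathcal P$. They are unchanged for $t<T$. For $t\ge T$, both terms of (4) are $O(T^{-2L-2})$. Taking $T$ large proves the lemma with

$$W_0=\tfrac\gamma2\rho\,\zeta^{2L}t^{-2L-2}\tau(t),$$

extended by zero outside $\mathcal G$. ∎

## F Proofs of Theorem 2, Lemma 5 and Corollary 3

**Theorem 2.** Let $\mathcal W$ be the set of continuous $W\ge0$ such that, for every $\epsilon>0$, some smooth $\alpha$ with compact support in $\mathcal R$ has $\Delta_\alpha\le-W+\epsilon$. This set contains zero and is closed under uniform limits. It is convex, because (4) is convex in $\alpha$.

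Apply Lemma 4 at every point of the set in (7). Since $\mathcal P$ is second countable, countably many of the resulting functions $W_i$ have positivity sets that cover it. Then

$$W=\sum_{i\ge1}2^{-i}\frac{W_i}{1+\|W_i\|_\infty}$$

lies in $\mathcal W$ and is positive where claimed. Choose $\alpha^{(i)}$ with $\Delta_{\alpha^{(i)}}\le-W+1/i$. By Lemma 1, the sizes $\alpha^{(i(n))}(P_n)$ satisfy (2) when $i(n)\to\infty$ slowly enough. ∎

**Lemma 5, generic losses.** Let $\mathcal A_l$ consist of the polynomials of degree at most $l$ in the derivatives $\partial^\beta d$, $\beta\ne0$. Condition N holds if, at each $\theta_0$ in a countable dense set, these derivatives are algebraically independent and have dense span in $C(\mathcal Z)$.

Linear independence of $k$ given monomials is an open condition. It is dense, because their determinant at $k$ distinct points of $\mathcal Z$ is a nonzero polynomial in derivative values which can be perturbed freely.

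Approximation of a given $f\in C(\mathcal Z)$ by a form, with error less than a given number, is also open. For density, approximate $d$ by a polynomial in $\theta$ with continuous coefficients. Then add a small multiple of $f(z)(\theta^1-\theta_0^1)^k$, with $k$ greater than the degree. Countably many conditions of these two kinds suffice.

**Lemma 5, the perceptron.** Write $d=\ell(z\cdot\theta)$, where $\ell=s^2$ and $s(x)=1/(1+e^x)$, so that $s'=s^2-s$. Let $\mathcal A_l$ be spanned by the functions $z^\beta s^j$ with $j-|\beta|\le2l$. It is closed under $\theta$-differentiation. For $\theta\ne0$, the coordinates of $z$ and the function $s(z\cdot\theta)$ are algebraically independent on $\mathcal Z$. This gives the injectivity in (N4).

The derivative $\ell^{(j)}$ has degree exactly $j+2$ in $s$. Multiplication by a form therefore raises the largest value of $j-|\beta|$ by exactly two, which gives (N1). Comparing degrees in $z$ and $s$ gives (N2). For (N3), consider terms of degree four in $z$. The polynomials

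$$\ell'\ell'''=48s^8-156s^7+\cdots,\qquad(\ell'')^2=36s^8-120s^7+\cdots$$

are independent modulo polynomials of degree at most six, as required.

Suppose a signed measure $\nu$ annihilates all forms at some $\theta$. By analyticity, $\int\ell(z\cdot\theta)\,d\nu$ is constant in $\theta$. Since $\ell=s+s'$ and $s(x)=\frac12-\frac12\tanh(x/2)$, we have $\ell^{(j)}(0)\ne0$ for all $j\ge1$. Hence $\nu$ annihilates all polynomials without constant term. These are dense in $C(\mathcal Z)$ because $0\notin\mathcal Z$, so $\nu=0$. This completes (N4). ∎

**Corollary 3.** Take a countable dense set of finitely supported distributions, each with more than $m$ atoms. For each of them, $g\succ0$ is an open condition on $d\in\mathcal C$. It is also dense, by adding $\epsilon_z\cdot\theta$ to the loss with $\sum_zP\{z\}\epsilon_z=0$. So $\mathcal R$ is dense in $\mathcal P$ for generic $d\in\mathcal C$. Apply Theorem 1 to $r=|\theta|^2$, and apply Lemma 5 and Theorem 2 to the squared norms of the two groups. ∎
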